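\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{emp}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}

\title{\bf Minimax Rates of Dynamic Matrix Recovery under Low Noise and Temporal Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic matrix recovery aims to reconstruct a smoothly varying matrix of rank $r$ and larger dimension $m$ from $n$ linear measurements at each of $T$ time points. For matrix completion with $\phi$-mixing designs and noises, Chen, Yang and Yao bounded the mean squared error by $\{(a\vee\sigma)^2(\Phi_X\vee\Phi_Y)^2rm\log m/(nT)\}^{4/5}$. Here $a$ and $\sigma$ are the sizes of the entries and of the noise, and $\Phi_X,\Phi_Y$ measure the dependence of the designs and of the noises. We propose a multiscale estimator, computed by convex programs, which under comparable conditions has error of order
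\[
\Big\{\frac{\sigma^2(\Phi_X\wedge\Phi_Y)rm}{nT}\Big\}^{4/5}+\frac{a^2\Phi_Xrm}{nT}
\]
at all time points simultaneously. Thus the nonparametric term involves only the weaker of the two dependences, contains no logarithm, and vanishes with the noise. We prove that this is the minimax rate up to constants when $nT\le\Phi_Xm_1m_2$, and also whenever the first term dominates. The results hold for every smoothness $\beta\ge1$, with exponent $2\beta/(2\beta+1)$, and an improved bound is also given for compressed sensing.
\end{abstract}

\section{Introduction}

Low-rank matrices must be reconstructed from few measurements in recommendation systems, signal processing and quantum tomography, and the matrix often drifts while it is being measured. \citet{CYY} formulated this problem as the dynamic trace regression
\begin{equation}\label{model}
Y_{ti}=\langle M_t^0,X_{ti}\rangle+\xi_{ti},\qquad t=1,\dots,T,\quad i=1,\dots,n,
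\end{equation}
where $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $M_t^0\in\mathbb{R}^{m_1\times m_2}$ has rank at most $r$ and varies smoothly with $t$. Both the designs $X_{ti}$ and the noises $\xi_{ti}$ may be dependent over time. We write $m=m_1\vee m_2$.

One line of research treats the static problem. For matrix completion with entries bounded by $a$ and noise level $\sigma$, nuclear norm penalization has mean squared error of order $(a\vee\sigma)^2rm\log m/n$ \citep{KLT,NW,Klopp}. \citet{LW} removed the logarithm by means of the universality theory of \citet{BvH}. A second line pools observations over time. \citet{XD} studied locally weighted least squares under a random walk model. For independent bounded responses and H\"older smoothness $\beta$, \citet{Zhou} obtained the rate $(rm\log N/N)^{2\beta/(2\beta+1)}$ from $N$ observations, together with a lower bound that matches it up to the logarithm. These results do not separate the noise from the size of the entries. A third line concerns dependence. \citet{AMR} studied the completion of time series with dependent noise, and \citet{ZTPM} showed, for least squares over weakly sub-Gaussian classes, that the mixing time need not enter the leading term of the risk.

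For model \eqref{model} with mixing designs and noises, the best bound known to us is that of \citet[Theorem 3 and Corollary S.2]{CYY}. In matrix completion with two bounded derivatives, it reads
\begin{equation}\label{old}
\frac{\|\widetilde M_t-M_t^0\|_2^2}{m_1m_2}\lesssim\Big\{\frac{(a\vee\sigma)^2(\Phi_X\vee\Phi_Y)^2\,rm\log m}{nT}\Big\}^{4/5},
\end{equation}
where $\|\cdot\|_2$ is the Frobenius norm and $\Phi_X,\Phi_Y\ge1$ are the sums of the square roots of the $\phi$-mixing coefficients. This bound does not improve as the noise vanishes, and it deteriorates as soon as either process is dependent. We show that neither feature is intrinsic. The minimax rate, under the conditions of Corollary \ref{cor:minimax}, is
\begin{equation}\label{new}
\Big\{\frac{\sigma^2(\Phi_X\wedge\Phi_Y)\,rm}{nT}\Big\}^{2\beta/(2\beta+1)}+\frac{a^2\Phi_X\,rm}{nT}.
\end{equation}

Our contributions are the following. First, we construct an estimator for which the size of the entries costs only a parametric term in the total sample size $nT$, with no incoherence or eigenvalue condition. At low noise this improves the exponents of \citet{Zhou} and \citet{CYY}, already for independent data. Second, we reduce the dependence factor in the nonparametric term from $(\Phi_X\vee\Phi_Y)^2$ to $\Phi_X\wedge\Phi_Y$ and remove the logarithm. This rests on a spectral norm inequality and a small-ball inequality for $\phi$-mixing sequences. Third, we prove that both terms of \eqref{new} are necessary. Table \ref{tab} illustrates the gain.

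\begin{table}[ht]
\centering
\caption{Mean squared error for $m_1=m_2=n=T=m\to\infty$, rank one, and entries bounded by one together with their first two derivatives.}\label{tab}
\begin{tabular}{ccc|c|c}
\hline
$\sigma$&$\Phi_X$&$\Phi_Y$&Bound \eqref{old}&Minimax rate \eqref{new}\\ \hline
1&1&1&$m^{-4/5}\log^{4/5}m$&$m^{-4/5}$\\
0&1&1&$m^{-4/5}\log^{4/5}m$&$m^{-1}$\\
1&1&$m^{1/4}$&$m^{-2/5}\log^{4/5}m$&$m^{-4/5}$\\
1&$m^{1/4}$&1&$m^{-2/5}\log^{4/5}m$&$m^{-3/4}$\\
1&$m^{1/4}$&$m^{1/4}$&$m^{-2/5}\log^{4/5}m$&$m^{-3/5}$\\ \hline
\end{tabular}
\end{table}

Section \ref{method} describes the estimator. Section \ref{theo} gives a general error bound, the rates in the independent and dependent cases, and the lower bounds. All proofs are in the Supplementary Material, which follows the references.

\section{Methodology and Algorithm}\label{method}

Let $\|A\|_1$ and $\|A\|_\infty$ be the nuclear and spectral norms. The designs have a common law $\Pi$, and for $X\sim\Pi$ we put
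\[
\|A\|_\Pi^2=\E\langle A,X\rangle^2,\qquad \|A\|_{\sup}=\sup_{x\in\operatorname{supp}\Pi}|\langle A,x\rangle|,\qquad \mathbb{M}=\{A:\|A\|_{\sup}\le a\}.
\]

\begin{emp}[Dynamic matrix completion]\label{mc}
The law $\Pi$ is uniform on the $m_1m_2$ matrix units. Then $\|A\|_\Pi^2=\|A\|_2^2/(m_1m_2)$, and $\|A\|_{\sup}$ is the largest absolute entry.
\end{emp}

\begin{emp}[Dynamic compressed sensing]\label{cs}
The entries of $X$ are independent, centered and sub-Gaussian with variance $\sigma_X^2$. Then $\|A\|_\Pi=\sigma_X\|A\|_2$.
\end{emp}

We describe the method for bounded designs such as Example \ref{mc}. A simpler version for Example \ref{cs} is given in Section \ref{sec:cs}.

The estimator of \citet{CYY} is built from a kernel average of the matrices $Y_{ji}X_{ji}$, which fluctuate even without noise. Changing the loss does not cure this. A window of length $Th$ leaves many entries unseen, and Theorem \ref{thm:lower}(ii), applied to that window, shows that under sparse sampling every method confined to it pays $a^2rm/(nTh)$. Distant observations must therefore be used. If the entries are $a$-Lipschitz in rescaled time, an observation at distance $2^{-k}$ is uninformative about errors smaller than $a2^{-k}$, but it can rule out larger ones. We use it through a loss that ignores discrepancies below $a2^{-k}$, after denoising it by a pilot fit.

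Let $\beta\ge1$ be the smoothness and $b=\lceil\beta\rceil$. Take a bandwidth $h=4^{-K}$, where $K\ge1$ is an integer with $b\le4^K\le T$. For $k\le2K$, let $\mathcal I_k$ be the partition of $\{1,\dots,T\}$ into the blocks
\[
\{j:(l-1)T2^{-k}<j\le lT2^{-k}\},\qquad l=1,\dots,2^k.
\]
These partitions are nested, and each block of $\mathcal I_k$ has between $T2^{-k-1}$ and $T2^{1-k}$ points. For $I\in\mathcal I_{2K}$, let $I^k$ be the block of $\mathcal I_k$ containing $I$. Let $J(j)$ be the block of $\mathcal I_K$ containing $j$. For a block $W$, write
\[
\operatorname{ave}_W(z_{ji})=\frac1{n|W|}\sum_{j\in W}\sum_{i=1}^nz_{ji},\qquad
\mathcal L_W(A)=\operatorname{ave}_W(Y_{ji}-\langle A,X_{ji}\rangle)^2.
\]

\medskip\noindent\textbf{Algorithm 1} (Multiscale dynamic matrix recovery). The inputs are $\lambda,\gamma>0$ and a number of rounds $S$. Start from $A_I=0$ for all $I\in\mathcal I_{2K}$. Perform Steps 1 and 2 alternately, $S$ times each, and then Step 3.
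\begin{enumerate}
\item \emph{Pilot fit at bandwidth $\sqrt h$.} For each $J\in\mathcal I_K$, set
\[
B_J=\argmin_B\ \mathcal L_J(B)+h^{1/4}\lambda\|B\|_1+\gamma\Big\|B-\sum_{I\subset J}\frac{|I|}{|J|}A_I\Big\|_\Pi^2 .
\]
\item \emph{Multiscale fit at bandwidth $h$.} For each $I\in\mathcal I_{2K}$, let $A_I$ minimize $\mathcal L_I(A)+\lambda\|A\|_1+\mathcal H_I(A)$ over $A\in\mathbb M$, where
\[
\mathcal H_I(A)=\sum_{k=1}^K\operatorname{ave}_{I^k}\big(|\langle A-B_{J(j)},X_{ji}\rangle|-a2^{-k}\big)_+^2 .
\]
\item \emph{Interpolation.} Given $t$, take $b$ consecutive blocks $I_s=\{e_{s-1}+1,\dots,e_s\}$ of $\mathcal I_{2K}$, $s=1,\dots,b$, whose union contains $t$. Let $F$ be the matrix polynomial of degree at most $b$ with $F(e_0)=0$ and $F(e_s)-F(e_{s-1})=|I_s|A_{I_s}$. Return $\widehat M_t=F(t)-F(t-1)$.
\end{enumerate}
Each round consists of at most $2/h$ convex programs, and $S=\lceil\log_2(nT)\rceil$ rounds will suffice.

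\section{Theoretical Guarantees}\label{theo}

We begin with a deterministic bound and then verify its conditions for independent and for mixing data. For a random matrix or scalar $Z$, put $\|Z\|_{L^q}=(\E\|Z\|_\infty^q)^{1/q}$. Unless stated otherwise, positive constants $C,c$, with or without subscripts, depend only on $\beta$ and on the number $\kappa$ below. We set
\[
p=2\lceil3\log(mnT)\rceil .
\]

\subsection{General error bounds}

\begin{assump}\label{a1}
There are $\mu,K_X>0$, $\kappa\ge1$ and $\sigma\ge0$ such that, for all $A$ and all $q\ge1$,
\[
\mu\|A\|_2^2\le\|A\|_\Pi^2\le\kappa\mu\|A\|_2^2,\quad \|X\|_{L^q}\le K_X\sqrt q,\quad \E\xi_{ji}=0,\quad\|\xi_{ji}\|_{L^q}\le\sigma q .
\]
The array of designs is independent of the array of noises. At each time the $n$ designs are independent, and so are the $n$ noises. Finally, $\log(nT)\le m$.
\end{assump}

\begin{assump}\label{a2}
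Each $M_j^0=M(j/T)$ has rank at most $r$. The function $M$ has $b-1$ derivatives on $[0,1]$, and $\|M^{(b-1)}(s)-M^{(b-1)}(s')\|_\Pi\le L|s-s'|^{\beta-b+1}$.
\end{assump}

\begin{assump}\label{a3}
For some $a>0$ and all $s,s'$, we have $\|M(s)\|_{\sup}\le a$ and $\|M(s)-M(s')\|_{\sup}\le a|s-s'|$.
\end{assump}

In Example \ref{mc}, $\mu=1/(m_1m_2)$ and $\kappa=K_X=1$. The entrywise bounds $C_M,D_1,D_2$ of \citet{CYY} on $M,M',M''$ then give Assumptions \ref{a2} and \ref{a3} with $\beta=2$, $L=D_2$ and $a=C_M\vee D_1$.

For a block $W$ and for $I\in\mathcal I_{2K}$, define
\begin{gather*}
\bar M_W=\frac1{|W|}\sum_{j\in W}M_j^0,\qquad \Delta_W=\operatorname{ave}_W\big\{(Y_{ji}-\langle\bar M_W,X_{ji}\rangle)X_{ji}\big\},\\
\|D\|_W^2=\operatorname{ave}_W\langle D,X_{ji}\rangle^2,\qquad
\mathcal Q_I(D)=\|D\|_I^2+\sum_{k=1}^K\operatorname{ave}_{I^k}\big(|\langle D,X_{ji}\rangle|-a2^{1-k}\big)_+^2 .
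\end{gather*}

\begin{thm}\label{thm:general}
Under Assumptions \ref{a1}--\ref{a3}, suppose that for all $I\in\mathcal I_{2K}$, $J\in\mathcal I_K$ and $D\in2\mathbb M$,
\begin{gather}
4\|\Delta_I\|_\infty\le\lambda,\qquad4\|\Delta_J\|_\infty\le h^{1/4}\lambda,\label{noise}\\
\|D\|_\Pi^2\le C_0\{\mathcal Q_I(D)+\lambda\|D\|_1+\lambda^2/\mu\}.\label{curv}
\end{gather}
There are $c_0,C>0$, depending only on $C_0$ and $\beta$, such that Algorithm 1 with $\gamma=c_0/K$ satisfies
\[
\max_{t\le T}\|\widehat M_t-M_t^0\|_\Pi^2\le C\big(L^2h^{2\beta}+\lambda^2r/\mu+4^{-S}a^2\big).
\]
\end{thm}

Condition \eqref{curv} is a multiscale form of restricted strong convexity \citep{NW,Klopp}. The terms with $k\ge1$ make it valid for a much smaller $\lambda$ than the block $I$ alone would allow. From now on, $\gamma=c_0/K$ and $S=\lceil\log_2(nT)\rceil$.

\subsection{Independent case}

\begin{thm}\label{thm:ind}
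Under Assumptions \ref{a1}--\ref{a3}, suppose that the observations are independent over time and that
\begin{equation}\label{size-ind}
nTh\ge p^8K_X^2/(\mu m).
\end{equation}
Let $\lambda=C_1\{\mu m/(nT)\}^{1/2}(\sigma h^{-1/2}+a)$ for a sufficiently large constant $C_1$. Then, with probability at least $1-(mnT)^{-1}$,
\[
\max_{t\le T}\|\widehat M_t-M_t^0\|_\Pi^2\le C\Big(L^2h^{2\beta}+\frac{\sigma^2rm}{nTh}+\frac{a^2rm}{nT}\Big).
\]
The same bound holds in expectation.
\end{thm}

In matrix completion, \eqref{size-ind} reads $nTh\ge p^8(m_1\wedge m_2)$. The variance term in Corollary 2 of \citet{CYY} is $(C_M\vee\sigma)^2rm\log m/(nTh)$. In Theorem \ref{thm:ind} the size of the entries is no longer divided by $h$, so it takes no part in the trade-off between bias and variance.

\subsection{Dependent case}

For a sequence $(U_j)$ of random vectors and $k\ge1$, let $\phi(k)$ be the smallest number such that, for every $j$, the conditional law of $(U_s)_{s\ge j+k}$ given $(U_s)_{s\le j}$ is almost surely within total variation $\phi(k)$ of its unconditional law. Put $\phi(0)=1$. This is the standard $\phi$-mixing coefficient \citep{Doukhan}. It is also the version required by the inequality of \citet{Samson}, on which the proof of \eqref{old} relies. Let $\phi_X$ and $\phi_Y$ be the coefficients of the sequences $(X_{j1},\dots,X_{jn})_j$ and $(\xi_{j1},\dots,\xi_{jn})_j$, and define
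\[
\Phi_X=\sum_{k\ge0}\sqrt{\phi_X(k)},\qquad\Phi_Y=\sum_{k\ge0}\sqrt{\phi_Y(k)},\qquad
\Psi=\sum_{k\ge0}\sqrt{\phi_X(k)\phi_Y(k)}+\frac{p\,\Phi_Y}m .
\]
Note that $\Psi\le2(\Phi_X\wedge\Phi_Y)$ when $p\Phi_Y\le m$. Let $\Gamma=\exp\{C_\Gamma(\log p)^2\}$ for a sufficiently large constant $C_\Gamma$. This factor grows more slowly than every power of $mnT$.

\begin{thm}\label{thm:dep}
Under Assumptions \ref{a1}--\ref{a3}, suppose that
\begin{equation}\label{size-dep}
Th\ge\Gamma\,(\Phi_X\vee\Phi_Y)^2\Big(1+\frac{K_X^2}{\mu mn}\Big).
\end{equation}
Let $\lambda=C_1\{\mu m/(nT)\}^{1/2}\{\sigma(\Psi/h)^{1/2}+a\Phi_X^{1/2}\}$ for a sufficiently large constant $C_1$. Then, with probability at least $1-(mnT)^{-1}$,
\[
\max_{t\le T}\|\widehat M_t-M_t^0\|_\Pi^2\le C\Big(L^2h^{2\beta}+\frac{\sigma^2\Psi\,rm}{nTh}+\frac{a^2\Phi_X\,rm}{nT}\Big).
\]
The same bound holds in expectation. The numbers $\Phi_X,\Phi_Y,\Psi$ may be replaced throughout by upper bounds.
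\end{thm}

The product in $\Psi$ has a simple meaning in matrix completion: correlated noises accumulate only when they fall on correlated positions. Condition \eqref{size-dep} has the same form as the conditions used in the proof of Theorem 3 of \citet{CYY}, with $\Gamma$ in place of powers of $\log m$. For compressed sensing, Theorem \ref{thm:cs} gives a similar bound in which the size of the entries does not appear.

Our hypotheses are more restrictive than theirs in some respects. The factors $p^8$ and $\Gamma$ exceed their logarithmic factors, and we assume $\log(nT)\le m$. We use a common design law, which is either bounded or has sub-Gaussian linear forms. This covers both of their examples, but not every design they allow. Our $r$ bounds the rank at all times, and not only at time $t$. As in their theorems, the tuning depends on the model parameters.

\subsection{Minimax optimality}

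Consider Example \ref{mc} with $m\ge2$, $\log(nT)\le m$, $1\le r\le m_1\wedge m_2$ and $0<L\le a$. Fix integers $1\le\tau_X,\tau_Y\le T$ and put $\tau=\tau_X\wedge\tau_Y$. Let $\mathcal P$ be the class of all models satisfying Assumptions \ref{a1}--\ref{a3} with $\Phi_X\le\tau_X$ and $\Phi_Y\le\tau_Y$. The minimax risk at time $t$ is
\[
\mathfrak M_t=\inf_{\widehat M}\sup_{\mathcal P}\ (m_1m_2)^{-1}\E\|\widehat M-M_t^0\|_2^2 .
\]

\begin{thm}\label{thm:lower}
The following hold for every $t$.
\begin{enumerate}
\item[(i)] If $0<h\le1$ and $Th\ge\tau^2$, then $\mathfrak M_t\ge c\min\{L^2h^{2\beta},\ \sigma^2\tau rm/(nTh)\}$.
\item[(ii)] If $nT\le\tau_Xm_1m_2$, then $\mathfrak M_t\ge ca^2\min\{1,\ \tau_Xrm/(nT)\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:minimax}
Let $\mathcal R=\mathcal R_1+\mathcal R_2$, where
\[
\mathcal R_1=L^{2/(2\beta+1)}\Big(\frac{\sigma^2\tau\,rm}{nT}\Big)^{2\beta/(2\beta+1)},\qquad \mathcal R_2=\frac{a^2\tau_X\,rm}{nT}.
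\]
Assume $\mathcal R\le L^2$, and let $K\ge1$ be the smallest integer with $h=4^{-K}\le b^{-1}(\mathcal R/L^2)^{1/(2\beta)}$. Suppose either that $\tau_X=\tau_Y=1$ and \eqref{size-ind} holds, or that $p\tau_Y\le m$ and \eqref{size-dep} holds with $\tau_X,\tau_Y$ in place of $\Phi_X,\Phi_Y$. Then Algorithm 1 satisfies
\[
\sup_{\mathcal P}\ (m_1m_2)^{-1}\E\max_{t\le T}\|\widehat M_t-M_t^0\|_2^2\le C\mathcal R .
\]
If moreover $nT\le\tau_Xm_1m_2$ or $\mathcal R_1\ge\mathcal R_2$, then $c\mathcal R\le\mathfrak M_t\le C\mathcal R$ for every $t$.
\end{cor}

When $nT>\tau_Xm_1m_2$ and $\mathcal R_2>\mathcal R_1$, the upper bound remains valid, but we do not claim that it is sharp.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:general}}

A block average need not have low rank. The following lemma replaces the usual decomposability inequality.

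\begin{lemma}\label{lem:rank}
Under Assumptions \ref{a1} and \ref{a2}, for every $W\in\mathcal I_k$, integer $q\ge1$ and matrix $D$,
\[
\|\bar M_W\|_1-\|\bar M_W+D\|_1+\|D\|_1\le C\sqrt{r/\mu}\,\big\{\sqrt q\,\|D\|_\Pi+L(2^{-k}/q)^\beta\big\}.
\]
\end{lemma}

\begin{proof}
Cut $W$ into at most $q$ intervals with at most $\lceil|W|/q\rceil$ points each. Their diameters are at most $2T2^{-k}/q$. On an interval with at most $b$ points, put $P_j=M_j^0$. On an interval with $s>b$ points, choose $b$ of them with spacing $\lfloor s/b\rfloor$, and let $P_j$ be the polynomial of degree at most $b-1$ that interpolates $M_j^0$ at these points. The Lagrange basis polynomials are bounded by $(2b)^{b-1}$ on the interval. Comparison with a Taylor polynomial therefore gives $\|M_j^0-P_j\|_\Pi\le CL(2^{-k}/q)^\beta$.

Each $M_j^0-P_j$ has rank at most $(b+1)r$. Hence the average $P$ of the $P_j$ over $W$ satisfies
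\[
\|\bar M_W-P\|_1\le C\sqrt{r/\mu}\,L(2^{-k}/q)^\beta .
\]
Also, $P$ is a linear combination of at most $qb$ of the $M_j^0$, so its rank is at most $qbr$.

As in \citet{RFP}, write $D=D'+D''$, where $D''$ is obtained by projecting $D$ onto the orthogonal complements of the column and row spaces of $P$. Then $D'$ has rank at most $2qbr$, and
\[
\|P+D\|_1\ge\|P\|_1+\|D''\|_1-\|D'\|_1\ge\|P\|_1+\|D\|_1-2\sqrt{2qbr}\,\|D\|_2 .
\]
Replacing $P$ by $\bar M_W$ costs at most $2\|\bar M_W-P\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\mathcal E=Lh^\beta+\lambda\sqrt{r/\mu}$. We use the identity
\begin{equation}\label{expand}
\mathcal L_W(\bar M_W+D)-\mathcal L_W(\bar M_W)=\|D\|_W^2-2\langle\Delta_W,D\rangle .
\end{equation}
Consider one round. Let $x$ and $x_+$ be the values of $\max_I\|A_I-\bar M_I\|_\Pi$ before and after it, and let $y=\max_J\|B_J-\bar M_J\|_J$. We take $c_0\le1$, so that $\gamma\le1$.

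\emph{Step 1.} Let $D=B_J-\bar M_J$. The center of the quadratic penalty is within $x$ of $\bar M_J$. That penalty is thus at most $\gamma x^2$ at $\bar M_J$ and at least $\gamma(\|D\|_\Pi^2/2-x^2)$ at $B_J$. By optimality, \eqref{expand}, \eqref{noise} and Lemma \ref{lem:rank},
\[
\|D\|_J^2+\frac\gamma2\|D\|_\Pi^2\le2\gamma x^2+Ch^{1/4}\mathcal E\big\{\sqrt q\,\|D\|_\Pi+\mathcal E(q\sqrt h)^{-\beta}\big\}.
\]
Young's inequality gives
\[
y^2\le2\gamma x^2+C\mathcal E^2\{q\sqrt h/\gamma+h^{1/4}(q\sqrt h)^{-\beta}\}.
\]
Take $\theta=1/(4\beta+4)$ and $q=\lceil h^{\theta-1/2}\rceil$. Then $h^\theta\le q\sqrt h\le2h^\theta$ and $1/4-\beta\theta=\theta$, so
\begin{equation}\label{pilot}
y^2\le2\gamma x^2+C\mathcal E^2h^\theta/\gamma .
\end{equation}

\emph{Step 2.} Let $D=A_I-\bar M_I$ for the updated $A_I$. Since $\bar M_I\in\mathbb M$, we have $D\in2\mathbb M$. Each $I^k$ with $k\le K$ is a union of blocks $J\in\mathcal I_K$, and for these blocks Assumption \ref{a3} gives $\|\bar M_I-\bar M_J\|_{\sup}\le a2^{-k}$. Hence $\mathcal H_I(\bar M_I)\le Ky^2$. For the same reason, if $j\in J\subset I^k$, then
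\[
\big(|\langle D,X_{ji}\rangle|-a2^{1-k}\big)_+\le\big(|\langle A_I-B_J,X_{ji}\rangle|-a2^{-k}\big)_++|\langle B_J-\bar M_J,X_{ji}\rangle| .
\]
Therefore $\mathcal Q_I(D)\le\|D\|_I^2+2\mathcal H_I(A_I)+2Ky^2$. Optimality, \eqref{expand}, \eqref{noise} and Lemma \ref{lem:rank} with $q=1$ now yield
\[
\tfrac12\{\mathcal Q_I(D)+\lambda\|D\|_1\}\le2Ky^2+C\mathcal E(\|D\|_\Pi+\mathcal E).
\]
By \eqref{curv} and Young's inequality, $x_+^2\le C_2(Ky^2+\mathcal E^2)$, where $C_2\ge1$ depends only on $C_0$ and $\beta$. Choose $c_0=1/(8C_2)$ and insert \eqref{pilot}:
\[
x_+^2\le x^2/4+C\mathcal E^2(1+K^24^{-K\theta})\le x^2/4+C\mathcal E^2 .
\]
Initially $x\le a$. After $S$ rounds, $x^2\le4^{-S}a^2+C\mathcal E^2$.

\emph{Step 3.} Let $\ell_0,\dots,\ell_b$ be the Lagrange basis for the nodes $e_0,\dots,e_b$. Then
\[
\widehat M_t=\sum_{s=1}^b\alpha_sA_{I_s},\qquad \alpha_s=|I_s|\sum_{i\ge s}\{\ell_i(t)-\ell_i(t-1)\}.
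\]
The spacings of the nodes lie in $[Th/2,2Th]$. So $|\ell_i'|\le C/(Th)$ on $[e_0,e_b]$, and $\sum_s|\alpha_s|\le C$. The partial sums of a polynomial of degree less than $b$ form a polynomial of degree at most $b$. Thus the weights $\alpha_s$ recover the value at $t$ of such a polynomial from its block averages. Applying this to the Taylor polynomial of $M$ at $t/T$ gives
\begin{equation}\label{interp}
\|\widehat M_t-M_t^0\|_\Pi\le C\max_I\|A_I-\bar M_I\|_\Pi+CLh^\beta ,
\end{equation}
which completes the proof.
\end{proof}

\section{Concentration inequalities}

We use three published results.
\begin{enumerate}
\item[(F1)] \emph{Moment universality} \citep{BvH}. Let $H=\sum_lH_l$ be a sum of independent centered self-adjoint random matrices, and let $G$ be the centered Gaussian matrix with the same covariance. With $\operatorname{tr}$ the normalized trace, for every even $q$,
\[
\big|(\E\operatorname{tr}H^q)^{1/q}-(\E\operatorname{tr}G^q)^{1/q}\big|\le Cq^2\Big(\sum_l\E\operatorname{tr}H_l^q\Big)^{1/q}.
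\]
\item[(F2)] \emph{Covariance inequality} \citep{Ibr}. A function of $(U_s)_{s\le j}$ and a function of $(U_s)_{s\ge j+k}$ have correlation at most $2\sqrt{\phi(k)}$ in absolute value.
\item[(F3)] \emph{Vector contraction} \citep{Maurer}. Let $f_l:\mathbb R^g\to\mathbb R$ be $\Lambda$-Lipschitz for the Euclidean norm, and let $z_l(D)\in\mathbb R^g$ for $D$ in a countable set. For independent random signs,
\[
\E\sup_D\sum_l\varepsilon_lf_l(z_l(D))\le\sqrt2\,\Lambda\,\E\sup_D\sum_{l,i}\varepsilon_{li}z_{li}(D).
\]
\end{enumerate}
Our suprema are of continuous functions of a matrix, so countability is no restriction.

\begin{lemma}\label{lem:ind}
Let $Z_1,\dots,Z_N$, $N\le nT$, be independent centered matrices with larger dimension $d\le m$. Suppose that $\E\langle A,\sum_lZ_l\rangle^2\le v^2\|A\|_2^2$ for all $A$. Then, for $q\in\{p,2p\}$,
\[
\Big\|\sum_lZ_l\Big\|_{L^q}\le Cv\sqrt{d+p}+Cp^2\max_l\|Z_l\|_{L^q}.
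\]
\end{lemma}

\begin{proof}
Apply (F1) to the self-adjoint dilations. Since $(2m)^{1/q}\le e$ and $N^{1/q}\le e$, the left side is at most $C\|G\|_{L^q}+Cp^2\max_l\|Z_l\|_{L^q}$, where $G$ is Gaussian with the covariance of the sum. Adding a suitable independent centered Gaussian matrix to $G$ produces $vG_0$, where $G_0$ has independent standard normal entries. By Jensen's inequality and \citet[Theorem 4.4.5]{Ver}, $\|G\|_{L^q}\le v\|G_0\|_{L^q}\le Cv\sqrt{d+q}$.
\end{proof}

The next lemma is a sequential form of the coupling of \citet{Berbee}.

\begin{lemma}\label{lem:couple}
Suppose that, for each $l\le N$, the conditional law of $U_l$ given $U_1,\dots,U_{l-1}$ is almost surely within total variation $\epsilon$ of the law of $U_l$. Then $(U_l)$ can be coupled with independent variables $U_l^*$, with $U_l^*$ distributed as $U_l$, so that $\nu=\#\{l:U_l\ne U_l^*\}$ satisfies $\E e^\nu\le e^{2N\epsilon}$.
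\end{lemma}

\begin{proof}
Given the earlier pairs, draw $(U_l,U_l^*)$ from a maximal coupling of the two laws in the statement. Then $(U_l)$ has the correct joint law, and $U_l^*$ is independent of the earlier pairs. The conditional probability of a mismatch is at most $\epsilon$, so $\E e^\nu\le\{1+(e-1)\epsilon\}^N$.
\end{proof}

Logarithm-free bounds for $\psi$-mixing Markov chains were obtained by \citet{VWS}. The following lemma needs neither the Markov property nor exponential decay. Its proof allows some couplings to fail and bounds their cost by the same inequality at a shorter scale.

\begin{lemma}\label{lem:mix}
Let $Z_1,\dots,Z_N$, $N\le T$, be centered matrices with larger dimension $d\le m$ and $\|Z_j\|_{L^{2p}}\le R$. Suppose that $\phi(k)\le(\Theta/k)^2$ for an integer $\Theta\ge1$. Suppose also that, for every interval $J$, the sum $Z_J=\sum_{j\in J}Z_j$ satisfies $\E\langle A,Z_J\rangle^2\le v^2|J|\|A\|_2^2$ for all $A$. Then
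\[
\Big\|\sum_{j=1}^NZ_j\Big\|_{L^p}\le Cv\sqrt{(d+p)N}+\Gamma_0\Theta R,\qquad\Gamma_0=\exp\{C(\log p)^2\}.
\]
\end{lemma}

\begin{proof}
Put $w=v\sqrt{(d+p)\Theta}$ and $F(x)=R+\max_{|J|\le\Theta x}\|Z_J\|_{L^p}$. We claim that, for positive integers with $x\le y^3$,
\begin{equation}\label{rec}
F(x)\le Cw\sqrt x+Cp^2F(y).
\end{equation}
Cut an interval of length at most $\Theta x$ into at most $y^2$ consecutive pieces of length $\Theta y$, the last possibly shorter. Let $U_1,U_2,\dots$ be the sums over the odd pieces; the even pieces are treated identically. Lemma \ref{lem:couple} applies with $\epsilon=y^{-2}$, so $\E e^\nu\le e^2$. By Lemma \ref{lem:ind},
\[
\Big\|\sum_lU_l^*\Big\|_{L^p}\le Cw\sqrt x+Cp^2F(y).
\]
Let $V=\sum_l(U_l-U_l^*)$. On $\{\nu\le2p^2\}$ we have $\|V\|_\infty\le2p^2\max_l(\|U_l\|_\infty+\|U_l^*\|_\infty)$, and the right side has $L^p$ norm at most $4p^2T^{1/p}F(y)$. On the complement, the Cauchy--Schwarz inequality gives
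\[
\|V1_{\{\nu>2p^2\}}\|_{L^p}\le\|V\|_{L^{2p}}\,\mathbb P(\nu>2p^2)^{1/(2p)}\le2TR\,e^{1/p-p}\le CR .
\]
This proves \eqref{rec}.

Let $x_0=\lceil N/\Theta\rceil$ and $x_s=\lceil x_0^{3^{-s}}\rceil$. Then $x_s\le x_{s+1}^3$, and $x_s\le2$ for some $s\le C\log p$. Also $F(2)\le3\Theta R$. Iterating \eqref{rec} gives
\[
F(x_0)\le Cw\sqrt{x_0}+\Gamma_1(w\sqrt{x_1}+\Theta R),\qquad \Gamma_1=\exp\{C(\log p)^2\}\ge2 .
\]
If $x_0\ge\Gamma_1^3$, then $\Gamma_1\sqrt{x_1}\le\sqrt{2x_0}$ and $\Theta x_0\le2N$, which proves the lemma. Otherwise the triangle inequality gives the bound $NR\le\Gamma_1^3\Theta R$.
\end{proof}

\section{Proofs of Theorems \ref{thm:ind} and \ref{thm:dep}}

Throughout this section, Assumption \ref{a1} holds, so that $p\le Cm$. We assume either \eqref{size-dep}, or independence and \eqref{size-ind}. In the latter case we read $\Phi_X=\Psi=1$.

\begin{lemma}\label{lem:noise}
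Under Assumption \ref{a3}, for $k\le2K$ and $W\in\mathcal I_k$,
\[
\|\Delta_W\|_{L^p}\le C\Big(\frac{2^k\mu m}{nT}\Big)^{1/2}\big(\sigma\Psi^{1/2}+a2^{-k}\Phi_X^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Put $u=a2^{-k}$ and $\zeta_{ji}=\langle M_j^0-\bar M_W,X_{ji}\rangle$. We use Assumption \ref{a3} only through
\begin{equation}\label{zeta}
\|\zeta_{ji}\|_{L^q}\le Cu\sqrt q,\qquad\E\,\zeta_{ji}^2\langle A,X_{ji}\rangle^2\le Cu^2\mu\|A\|_2^2 .
\end{equation}
The designs have a common law, so $\sum_{j\in W}\E\zeta_{ji}X_{ji}=0$. With all sums over $j\in W$ and $i\le n$, it follows that
\begin{equation}\label{three}
n|W|\Delta_W=\sum\xi_{ji}(X_{ji}-\E X)+\sum(\zeta_{ji}X_{ji}-\E\zeta_{ji}X_{ji})+\Big(\sum\xi_{ji}\Big)\E X .
\end{equation}
In the independent case, apply Lemma \ref{lem:ind} to the $n|W|$ individual contributions. It bounds the $L^p$ norm of \eqref{three} by $C(\sigma+u)(\sqrt{\mu mn|W|}+p^4K_X)$, and \eqref{size-ind} finishes the proof.

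In the dependent case, we apply Lemma \ref{lem:mix} to each of the three sums, with $Z_j$ the contribution of time $j$. The designs are independent of the noises, so the joint sequence has $\phi(k)\le\phi_X(k)+\phi_Y(k)$. By monotonicity of the coefficients we may take $\Theta=\lceil\Phi_X+\Phi_Y\rceil$.

For the first sum, fix $A$ and two times $j,j'$ at distance $l$. Let $C^\xi$ and $C^X$ be the $n\times n$ cross-covariance matrices, between these times, of $(\xi_{ji})_i$ and of $(\langle A,X_{ji}\rangle)_i$. Apply (F2) to linear combinations and use independence within a time point. This gives
\[
\|C^\xi\|_\infty\le8\sigma^2\sqrt{\phi_Y(l)},\qquad \|C^X\|_\infty\le2\|A\|_\Pi^2\sqrt{\phi_X(l)}.
\]
Hence
\[
|\E\langle A,Z_j\rangle\langle A,Z_{j'}\rangle|=|\langle C^\xi,C^X\rangle|\le16n\sigma^2\|A\|_\Pi^2\sqrt{\phi_X(l)\phi_Y(l)} .
\]
We may therefore take $v^2=Cn\mu\sigma^2\Psi$. Lemma \ref{lem:ind} with $q=2p$ gives $R=C\sigma(\sqrt{\mu mn}+p^4K_X)$.

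For the second sum, (F2), \eqref{zeta} and Lemma \ref{lem:ind} give $v^2=Cn\mu u^2\Phi_X$ and $R=Cu(\sqrt{\mu mn}+p^4K_X)$. For the scalar sum $\sum\xi_{ji}$ we have $d=1$, $v^2=Cn\sigma^2\Phi_Y$ and $R=C\sigma p^3\sqrt n$.

In all three cases, \eqref{size-dep} and $|W|\ge Th/2$ imply $\Gamma_0\Theta R\le Cv\sqrt{(d+p)|W|}$. Finally, $\|\E X\|_2^2=\E\langle\E X,X\rangle\le\sqrt{\kappa\mu}\,\|\E X\|_2$, so $\|\E X\|_\infty\le\sqrt{\kappa\mu}$. The $L^p$ norm of \eqref{three} is thus at most
\[
C\sqrt{\mu n|W|}\,\big(\sigma\sqrt{m\Psi}+u\sqrt{m\Phi_X}+\sigma\sqrt{p\Phi_Y}\big).
\]
Since $p\Phi_Y\le m\Psi$, the lemma follows.
\end{proof}

We next adapt the small-ball method of \citet{Men}. A direct coupling is not enough for a function supported on a rare event, because a few mismatches could delete all observations in its support. We therefore group the observations into cells so large that the function is visible in half of them. Write $\psi_D(x)=\psi(\langle D,x\rangle)$.

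\begin{lemma}\label{lem:ball}
Let $W\in\mathcal I_k$ with $k\le2K$, and put $N=n|W|/\Phi_X$. Let $\psi\ge0$ be 1-Lipschitz, $\delta>0$ and $1\le q\le c_1N/p$, where $c_1$ is a sufficiently small constant. With probability at least $1-2Te^{-p}$, every $D$ satisfying
\begin{equation}\label{class}
\E\psi_D^2\ge\delta^2,\qquad\E\psi_D^4\le q(\E\psi_D^2)^2,\qquad\|D\|_1\le c_1\delta\sqrt{N/(q\mu m)}
\end{equation}
has $\operatorname{ave}_W\psi_D^2(X_{ji})\ge\delta^2/512$.
\end{lemma}

\begin{proof}
We treat the dependent case first. Let $s=\lceil10\Phi_X\rceil$. It suffices to prove the bound for the average over each residue class of $W$ modulo $s$, with failure probability $2e^{-p}$. Fix a class, and let it have $\ell$ time points. By \eqref{size-dep},
\begin{equation}\label{ell}
n\ell\asymp N,\qquad \ell\ge c\,\Gamma\{1+K_X^2/(\mu mn)\}.
\end{equation}
Its mixing coefficients satisfy $\phi'(k)\le\phi_X(ks)$. By monotonicity, $\sum_{k\ge1}\sqrt{\phi'(k)}\le\Phi_X/s\le1/10$, and hence $\phi'(k)\le(10k)^{-2}$.

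\emph{Cells.} Put $q_0=\lceil5q\rceil$. If $q_0\le n$, call each time point a group and divide it into $\lfloor n/q_0\rfloor$ cells of $q_0$ observations. If $q_0>n$, let a group consist of $\lceil q_0/n\rceil$ successive time points of the class and form a single cell. Discard what is left over. We obtain $H$ cells of a common size $g\in[5q,12q]$, with $n\ell/2\le gH\le n\ell$. All groups contain equally many cells, and the number $G$ of groups is $\ell$ or $H$. Thus $H\asymp N/q$, and $G,H\ge32p$ when $c_1$ is small and $C_\Gamma$ is large.

For the $l$th cell, put
\[
V_l(D)=\sum_{\text{cell }l}\psi_D^2(X_{ji}),\qquad f_l(D)=\min\Big\{1,\frac{2\sqrt{V_l(D)}}{\delta\sqrt g}\Big\}.
\]
For $D$ satisfying \eqref{class}, (F2) gives $\operatorname{Var}V_l\le1.4\,g\,\E\psi_D^4\le0.28(\E V_l)^2$. By Chebyshev's inequality, $\mathbb P(V_l\ge\E V_l/4)\ge1/2$. Hence $\E f_l(D)\ge1/2$.

\emph{Coupling.} Apply Lemma \ref{lem:couple} to the groups, with $\epsilon=1/100$. Except with probability $e^{G/50-G/8}\le e^{-p}$, at most $H/8$ cells differ from their starred versions. The starred cells are independent. Each $f_l$ is a $2/(\delta\sqrt g)$-Lipschitz function of the vector of values $\langle D,X_{ji}\rangle$ in its cell. With suprema over \eqref{class}, symmetrization and (F3) give
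\[
\E\sup_D\sum_l\{\E f_l(D)-f_l^*(D)\}\le\frac{4\sqrt2}{\delta\sqrt g}\,\sup_D\|D\|_1\ \E\Big\|\sum\varepsilon_{ji}X_{ji}^*\Big\|_\infty .
\]
The starred sequence is a concatenation of independent copies of the groups, so its mixing coefficients are at most $\phi'$. Because of the signs, the matrices $\sum_i\varepsilon_{ji}X_{ji}^*$ are centered and uncorrelated. Lemma \ref{lem:mix} applies to them with $\Theta=1$, $v^2=\kappa\mu n$ and, by Lemma \ref{lem:ind}, $R=C(\sqrt{\mu mn}+p^4K_X)$. By \eqref{ell}, the last expectation is at most $C\sqrt{\mu mN}$. The right side of the display is therefore at most $Cc_1N/q\le H/8$.

\emph{Conclusion.} By the bounded differences inequality, the supremum exceeds $H/4$ with probability at most $e^{-H/32}\le e^{-p}$. Outside the two exceptional events, every $D$ in \eqref{class} has $\sum_lf_l(D)\ge H/2-H/4-H/8=H/8$. Consequently
\[
\sum_lV_l(D)\ge\frac{g\delta^2}4\sum_lf_l(D)^2\ge\frac{gH\delta^2}{256}\ge\frac{n\ell\,\delta^2}{512}.
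\]

In the independent case, divide all $N$ observations directly into cells of size $q_0$. No residue classes or coupling are needed. The bound $C\sqrt{\mu mN}$ follows from Lemma \ref{lem:ind} and \eqref{size-ind}, and the remaining steps are unchanged.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ind} and \ref{thm:dep}]
Apply Lemma \ref{lem:noise} with $2^{-k}=h$ and with $2^{-k}=\sqrt h$. By Markov's inequality, for large $C_1$, \eqref{noise} fails with probability at most $2Te^{-p}$.

Now let $\psi$ be 1-Lipschitz with values in $[0,u]$, and let $W,N$ be as in Lemma \ref{lem:ball}. Apply that lemma with $\delta=u/\sqrt q$ for every $q\in\{2,4,8,\dots\}$ with $q\le c_1N/p$. We claim that, on the resulting event, every $D$ satisfies
\begin{equation}\label{level}
\E\psi_D^2\le C\Big\{\operatorname{ave}_W\psi_D^2(X_{ji})+u\sqrt{\frac{\mu m}N}\,\|D\|_1+\frac{u^2p}N\Big\}.
\end{equation}
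If $\E\psi_D^2>0$, choose $q\in\{2,4,\dots\}$ with $u^2/q<\E\psi_D^2\le2u^2/q$. The first two conditions in \eqref{class} hold, since $\E\psi_D^4\le u^2\E\psi_D^2$. If $q>c_1N/p$, then $u^2/q$ is bounded by a constant times the third term of \eqref{level}. If the last condition in \eqref{class} fails, it is bounded by a constant times the second term. Otherwise Lemma \ref{lem:ball} bounds it by a constant times the first. This proves \eqref{level}.

Use \eqref{level} on the blocks of $\mathcal I_k$, $1\le k\le K$, with $\psi=\psi_k$, and on the blocks of $\mathcal I_{2K}$ with $\psi=\psi_*$, where
\[
\psi_k(z)=\min\{(|z|-a2^{1-k})_+,\ a2^{-k}\},\qquad\psi_*(z)=\min\{|z|,\ a2^{-K}\}.
\]
Let $|z|\le2a$. If $|z|\le4a2^{-K}$, then $\psi_*(z)\ge|z|/4$. Otherwise $4a2^{-k}<|z|\le8a2^{-k}$ for some $k\le K$, and $\psi_k(z)\ge|z|/8$. Thus
\[
z^2\le64\Big\{\psi_*^2(z)+\sum_{k=1}^K\psi_k^2(z)\Big\}.
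\]
Put $\rho=a\{\Phi_X/(nT)\}^{1/2}$. The ratio $u/\sqrt N$ is at most $\sqrt2\,2^{-k/2}\rho$ for $\psi_k$ on $I^k$, and at most $\sqrt2\rho$ for $\psi_*$ on $I$. These ratios are summable. Hence, for all $I\in\mathcal I_{2K}$ and $D\in2\mathbb M$,
\[
\|D\|_\Pi^2\le C\{\mathcal Q_I(D)+\rho\sqrt{\mu m}\,\|D\|_1+\rho^2p\}.
\]
Since $\lambda\ge\rho\sqrt{\mu m}$ and $p\le Cm$, this is \eqref{curv}.

We used at most $2T$ blocks and at most $nT$ values of $q$. As $T\ge4$, the total failure probability is at most $6nT^3e^{-p}\le(mnT)^{-1}$. Theorem \ref{thm:general} gives the stated bounds, because $4^{-S}a^2\le\rho^2$. Conditions \eqref{noise} and \eqref{curv} persist when $\lambda$ increases, which justifies the use of upper bounds for the mixing quantities. Finally, $A_I\in\mathbb M$ and $\sum_s|\alpha_s|\le C$, so the squared error never exceeds $Ca^2$. The failure event thus contributes at most $Ca^2/(mnT)$ to the expectation.
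\end{proof}

\section{Application to Compressed Sensing}\label{sec:cs}

For sub-Gaussian designs the multiscale loss is unnecessary. Let $A_I$ minimize $\mathcal L_I(A)+\lambda\|A\|_1$ over all matrices, and apply Step 3 of Algorithm 1.

\begin{thm}\label{thm:cs}
Let Assumptions \ref{a1} and \ref{a2} hold. In place of Assumption \ref{a3}, suppose that for some $a>0$, all $A$, all $q\ge1$ and all $s,s'$,
\[
\|\langle A,X\rangle\|_{L^q}\le\kappa\sqrt q\,\|A\|_\Pi,\qquad\|M(s)-M(s')\|_\Pi\le a|s-s'| .
\]
Assume \eqref{size-dep}, or else independence and \eqref{size-ind}, in which case read $\Phi_X=\Psi=1$. For sufficiently large $C_1$ and $C_3$, suppose that $nTh\ge C_3\Phi_Xrm$, and let $\lambda=C_1\{\mu m/(nTh)\}^{1/2}(\sigma\Psi^{1/2}+ah\Phi_X^{1/2})$. Then, with probability at least $1-(mnT)^{-1}$,
\[
\max_{t\le T}\|\widehat M_t-M_t^0\|_\Pi^2\le C\Big\{L^2h^{2\beta}+\frac{(\sigma^2\Psi+a^2h^2\Phi_X)\,rm}{nTh}\Big\}.
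\]
\end{thm}

Example \ref{cs} satisfies the design conditions with $\mu=\sigma_X^2$ and $K_X^2\le C\mu m$, where $\kappa$ depends on the sub-Gaussian norm of the standardized entries.

\begin{proof}
The Cauchy--Schwarz inequality gives \eqref{zeta}, so Lemma \ref{lem:noise} remains valid. With the stated probability, two facts then hold for all $I\in\mathcal I_{2K}$. One is $4\|\Delta_I\|_\infty\le\lambda$. The other is the conclusion of Lemma \ref{lem:ball} for $W=I$, $\psi(z)=|z|$, $\delta=1$ and $q=16\kappa^4$; this $q$ is admissible because $N\ge C_3m/2$ and $p\le Cm$.

Let $D=A_I-\bar M_I$. By \eqref{expand} and Lemma \ref{lem:rank},
\[
\|D\|_I^2+\tfrac\lambda2\|D\|_1\le C\lambda\sqrt{r/\mu}\,(\|D\|_\Pi+Lh^\beta).
\]
Suppose that $\|D\|_\Pi>Lh^\beta$. Then $\|D\|_1\le C\sqrt{r/\mu}\,\|D\|_\Pi$, so $D/\|D\|_\Pi$ satisfies \eqref{class} when $C_3$ is large. Hence $\|D\|_I^2\ge\|D\|_\Pi^2/512$, and the last display gives $\|D\|_\Pi\le C\lambda\sqrt{r/\mu}$. In either case $\|D\|_\Pi\le Lh^\beta+C\lambda\sqrt{r/\mu}$, and \eqref{interp} completes the proof.
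\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $m=m_1$. We replicate columns, as in \citet{KLT}. For an integer $1\le w\le m_2/r$ and $\omega\in\{\pm1\}^{m_1\times r}$, let $\Omega_\omega$ consist of $w$ copies of $\omega$ side by side, padded with zero columns. Its rank is at most $r$. Each coordinate of $\omega$ controls $w$ entries, and a design hits these entries with probability $\pi=w/(m_1m_2)\le1/2$.

Suppose that $M_t^0=\eta\,\Omega_\omega$, and that changing one coordinate of $\omega$ changes the law of the data by at most $1-c$ in total variation. Assouad's lemma \citep[Chapter 2]{Tsy} then gives
\begin{equation}\label{assouad}
\mathfrak M_t\ge c'\eta^2rw/m_2 .
\end{equation}

(i) We may assume $\sigma>0$. Take $w=\lfloor m_2/r\rfloor$. Fix a smooth function $g$ supported in $[-1,1]$, with $g(0)>0$, such that $|g|$, $|g'|$ and the $(\beta-b+1)$-H\"older constant of $g^{(b-1)}$ are at most one. Put
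\[
M(s)=\rho\,g\Big(\frac{s-t/T}h\Big)\Omega_\omega,\qquad\rho^2=\min\Big\{L^2h^{2\beta},\ \frac{c_2\sigma^2\tau rm}{nTh}\Big\}.
\]
Assumptions \ref{a2} and \ref{a3} hold, since $\rho\le Lh^\beta\le ah$.

Divide time into successive runs $B$ of length $\tau$, the last possibly shorter. Draw $n$ independent designs for each run and keep them fixed during it. For $j\in B$, let $\xi_{ji}=\sigma(z_{Bi}+z'_{ji})/\sqrt2$, with independent standard normal $z_{Bi}$ and $z'_{ji}$. Both mixing coefficients vanish at lags $k\ge\tau$, so $\Phi_X,\Phi_Y\le\tau$, and the model belongs to $\mathcal P$.

Change one coordinate of $\omega$. Given the designs, the vectors $(Y_{ji})_{j\in B}$ are independent over $(B,i)$ and Gaussian with covariance $\sigma^2(\mathrm{Id}+\mathbf 1\mathbf 1^\top)/2$. The mean of such a vector changes only if its design hits one of the $w$ affected entries. The change $(\theta_j)_{j\in B}$, with average $\bar\theta$, satisfies $|\bar\theta|\le2\rho$ and $|\theta_j-\bar\theta|\le2\rho\tau/(Th)$. The resulting Kullback--Leibler divergence is
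\[
\frac1{\sigma^2}\Big\{\frac{|B|\bar\theta^2}{1+|B|}+\sum_{j\in B}(\theta_j-\bar\theta)^2\Big\}\le\frac{4\rho^2}{\sigma^2}\Big\{1+\frac{\tau^3}{(Th)^2}\Big\}\le\frac{8\rho^2}{\sigma^2}.
\]
At most $CTh/\tau$ runs meet the support of the bump, and $\pi\le1/(rm)$. The total divergence is therefore at most $CnTh\rho^2/(\tau rm\sigma^2)\le Cc_2$. For small $c_2$, Pinsker's inequality and \eqref{assouad} with $\eta=\rho g(0)$ prove (i).

(ii) Take $M(s)=a\Omega_\omega$ for all $s$, independent $N(0,\sigma^2)$ noises, and designs that are fixed during runs of length $\tau_X$. Let
\[
w=\min\big\{\lfloor m_2/r\rfloor,\ \lfloor\tau_Xm_1m_2/(nT)\rfloor\big\}\ge1 .
\]
There are at most $2nT/\tau_X$ independent designs. The entries controlled by a given coordinate are never observed with probability at least $(1-\pi)^{2nT/\tau_X}\ge e^{-4}$. Changing that coordinate thus changes the law by at most $1-e^{-4}$ in total variation. Now \eqref{assouad} with $\eta=a$ proves (ii).
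\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Put $V=\sigma^2\tau rm/(nT)$ and $h_1=(V/L^2)^{1/(2\beta+1)}$, so that $\mathcal R_1=L^2h_1^{2\beta}$ and $V=h_1\mathcal R_1$. The choice of $K$ gives $4^K\ge b$ and $L^2h^{2\beta}\asymp\mathcal R$. Hence $h\ge ch_1$ and $V/h\le C\mathcal R_1$. The requirement $4^K\le T$ of Algorithm 1 follows from \eqref{size-dep} in the dependent case, and is the standing condition on the bandwidth from Section \ref{method} in the independent case. The upper bound now follows from Theorem \ref{thm:ind}, or from Theorem \ref{thm:dep} with $\Psi\le2\tau$.

If $\mathcal R_1\ge\mathcal R_2$, then $h\asymp h_1$ and $Th\ge\tau^2$, so Theorem \ref{thm:lower}(i) gives $\mathfrak M_t\ge c\mathcal R_1\ge c\mathcal R/2$. Otherwise suppose that $nT\le\tau_Xm_1m_2$. Since $\mathcal R_2\le L^2\le a^2$, Theorem \ref{thm:lower}(ii) gives $\mathfrak M_t\ge c\mathcal R_2\ge c\mathcal R/2$.
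\end{proof}

\end{document}
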